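# Conditional copulas with infinite-dimensional covariates and the critical ratio of bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gijbels, Omelka and Veraverbeke (2012) gave a Gaussian limit for a kernel estimator of a conditional copula that first removes the effect of the covariate from the margins. They assume that the covariate lies in a Banach space with a totally bounded unit ball, which forces finite dimension. Under smoothness and bias conditions no stronger than theirs, we prove the result in every separable Banach space, provided that the ratios of the marginal bandwidths to the main bandwidth have lower limits above the finite Kottman constant of the space. This constant is $0$ in finite dimension and $\sqrt2$ in an infinite-dimensional Hilbert space. It cannot be lowered: below it, for kernels bounded away from zero on their support, some covariate distribution makes the estimator inconsistent. For a Brownian covariate, at the origin of $L_2[0,1]$, the critical ratio is $1.2304\ldots$. Under second-order smoothness of the copula we also bound the distance to the oracle estimator for general nonnegative weights.

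**AMS subject classifications:** Primary 62G05, 62H20; secondary 62G20.

**Keywords and phrases:** Empirical copula process, functional covariate, Kottman constant, oracle equivalence, small ball probability.

## 1. Introduction

Let $(\mathcal X_i,Y_{1i},Y_{2i})$, $i=1,\dots,n$, be independent copies of $(\mathcal X,Y_1,Y_2)$, with real responses and a covariate in a separable metric space $\mathcal E$. Given $\mathcal X=x$, the responses have continuous distribution functions $F_{1x},F_{2x}$ and copula $C_x$. We wish to estimate $C_\chi$ at a fixed point $\chi$, which may be a curve.

Gijbels et al. (2011) [11] proposed a two-stage estimator. Take nonnegative weights $w_i$ and $a_{jil}$, depending only on the covariates, with $\sum_iw_i=\sum_la_{jil}=1$. The first stage computes

$$\hat F_{ji}(y)=\sum_{l=1}^n a_{jil}\,\mathbb I\{Y_{jl}\le y\},\qquad \tilde U_{ji}=\hat F_{ji}(Y_{ji}),\qquad j=1,2.$$

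The second stage computes, for $u=(u_1,u_2)\in[0,1]^2$,

$$\tilde G(u)=\sum_{i=1}^n w_i\,\mathbb I\{\tilde U_{1i}\le u_1,\tilde U_{2i}\le u_2\},\qquad \tilde C(u)=\tilde G\big(\tilde G_1^{-1}(u_1),\tilde G_2^{-1}(u_2)\big),\tag{1}$$

where $\tilde G_1,\tilde G_2$ are the margins of $\tilde G$. Using the unobserved $U_{ji}=F_{j\mathcal X_i}(Y_{ji})$ in (1) gives the oracle versions $G^\circ$ and $C^\circ$.

Weak convergence of $\tilde C$ for a real covariate is due to Veraverbeke et al. (2011) [18]. Theorem 4 of Gijbels et al. (2012) [9] states it for a Banach space. However, its assumption $(\tilde F5)$ makes the unit ball totally bounded, which, as noted there, happens only in finite dimension. Its assumption $(\tilde F1)$ also excludes exponentially small ball probabilities, such as those of Brownian motion.

Equivalence with the oracle was later studied by Gijbels et al. (2015) [10], Portier and Segers (2018) [15] and Neumeyer and Omelka (2023) [14]. In those papers the copula does not depend on the covariate. The covariate in [15] is real. The results in [14] cover functional linear models, but assume asymptotic equicontinuity over a class containing the estimated margins.

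We remove both $(\tilde F1)$ and $(\tilde F5)$ without changing the estimator. In their place comes a lower bound on a ratio of bandwidths, and we find its best constant. The proof needs no entropy condition on the estimated margins and no sample splitting. The use of stability for this purpose appears in Chen et al. (2022) [5], and our dyadic decoupling adapts an idea of Feldman and Vondrák (2019) [7] and Bousquet et al. (2020) [2].

Section 2 treats kernel weights in a Banach space, and Section 3 treats general weights. Section 4 discusses what remains open. All proofs are in the Appendices.

## 2. Functional covariate and kernel weights

### 2.1. Notation and regularity conditions

Let $\mathcal E$ be a separable Banach space. Let $K:[0,\infty)\to[0,\infty)$ be nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$. We use the Nadaraya–Watson weights

$$w_i\propto K(\|\mathcal X_i-\chi\|/h_n),\qquad a_{jil}\propto K(\|\mathcal X_l-\mathcal X_i\|/g_{jn}).$$

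Put $\varphi_x(h)=P(\|\mathcal X-x\|<h)$, with $\le$ instead if $K(1)>0$, and $k_n=n\varphi_\chi(h_n)$. We identify a distribution function with its measure. Let $F^{[s]}_{jx}$ be a jointly measurable version of the law of $Y_j$ given $\|\mathcal X-x\|=s$. Write $q(t)=\min(t,1-t)$ and $C_\chi^{(j)}=\partial C_\chi/\partial u_j$, the latter set to zero when $u_j\in\{0,1\}$.

The following conditions involve a fixed $\beta>0$.

**(A1)** $k_n\to\infty$ and $k_n\max(h_n,g_{1n},g_{2n})^{2\beta}=O(1)$. With $d_n=\|\mathcal X-\chi\|/h_n$, the expectations of $K(d_n)$, $K^2(d_n)$ and $d_n^\beta K(d_n)$, divided by $\varphi_\chi(h_n)$, converge to $M_1>0$, $M_2$ and $\widetilde M_\beta$.

**(A2)** For a continuous function $\vartheta_C$, uniformly in $u$ as $s\to0$,
$$E\big[C_{\mathcal X}(u)-C_\chi(u)\,\big|\,\|\mathcal X-\chi\|=s\big]=s^\beta\vartheta_C(u)+o(s^\beta).$$

**(A3)** There is a bounded nondecreasing $\omega$ with $\omega(0+)=0$ such that, for $j=1,2$, all $x$ near $\chi$, all small $s$ and all intervals $J$,
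$$|F^{[s]}_{jx}(J)-F_{jx}(J)|\le s^\beta\,\omega\big(F_{jx}(J)+s+\|x-\chi\|\big).$$

**(A4)** For $j=1,2$, the derivative $C_\chi^{(j)}$ exists and is continuous on $\{u\in[0,1]^2:0<u_j<1\}$. With $e_j$ the $j$th unit vector, for all $A,\delta>0$,
$$C_x(u+ze_j)-C_x(u)=zC_\chi^{(j)}(u)+o(k_n^{-1/2})\tag{2}$$
uniformly over $\|x-\chi\|\le h_n$, $|z|\le Ak_n^{-1/2}$ and $q(u_j)\ge\delta$.

The first part of (A4) is the condition of Segers (2012) [16]. Relation (2) holds whenever $C_x^{(j)}(u)$ is jointly continuous in $(x,u)$ for $0<u_j<1$. Small ball probabilities are restricted only at the point $\chi$.

Let $N(r)$ be the supremum of the cardinalities of subsets of the closed unit ball whose points are at mutual distance at least $r$. The *finite Kottman constant* (see Kottman (1970) [12] and Castillo and Papini (2011) [4]) is

$$\kappa(\mathcal E)=\inf\{r>0:N(r)<\infty\}.$$

Assumption $(\tilde F5)$ says exactly that $\kappa(\mathcal E)=0$. In infinite dimension $\sqrt2\le\kappa(\mathcal E)\le2$, because by Dvoretzky's theorem $\mathcal E$ has almost Euclidean subspaces of every finite dimension. An infinite-dimensional Hilbert space has $\kappa=\sqrt2$, since $N$ points as above satisfy $N(N-1)r^2\le\sum_{i,l}\|x_i-x_l\|^2\le2N^2$. Functions with disjoint supports show that $\kappa(L_1[0,1])=2$.

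### 2.2. Weak convergence of the estimator (1)

**Theorem 1.** *Assume (A1)–(A4) and*
$$\liminf_{n\to\infty}g_{jn}/h_n>\kappa(\mathcal E),\qquad j=1,2.\tag{3}$$
*Then $\|\tilde C-C^\circ\|_\infty=o_P(k_n^{-1/2})$, and uniformly on $[0,1]^2$,*
$$\sqrt{k_n}\,(\tilde C-C_\chi)(u)=\sqrt{k_n}\sum_{i=1}^nw_i\,\xi_i(u)+o_P(1),$$
*where*
$$\xi_i(u)=\mathbb I\{U_{1i}\le u_1,U_{2i}\le u_2\}-C_\chi(u)-\sum_{j=1}^2C_\chi^{(j)}(u)\big[\mathbb I\{U_{ji}\le u_j\}-u_j\big].$$
*If also $\sqrt{k_n}\,h_n^\beta\to H$, the process converges weakly in $\ell^\infty([0,1]^2)$ to*
$$\frac{\sqrt{M_2}}{M_1}\Big\{\mathbb B(u)-C_\chi^{(1)}(u)\mathbb B(u_1,1)-C_\chi^{(2)}(u)\mathbb B(1,u_2)\Big\}+H\frac{\widetilde M_\beta}{M_1}\vartheta_C(u),$$
*where $\mathbb B$ is centred Gaussian with covariance $C_\chi(u\wedge v)-C_\chi(u)C_\chi(v)$.*

**Remark 1.** In finite dimension, (3) is the condition $h_n/g_{jn}=O(1)$ of [9]. Appendix A checks that the other assumptions of Theorem 4 of [9] imply ours, so that theorem is the case $\kappa(\mathcal E)=0$. The factor $H$ is missing from the drift printed there.

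### 2.3. The critical ratio

The constant in (3) is best possible in every space.

**Theorem 2.** *Let $\mathcal E$ be infinite-dimensional, $K(1-)>0$, $\beta>0$ and $r<\kappa(\mathcal E)$. There are a law of $\mathcal X$ and bandwidths $h_n$ with the following property. Whenever $g_{1n},g_{2n}\le rh_n$, condition (A1) holds and, for every conditional law of the responses with continuous margins,*
$$\limsup_{n\to\infty}P\big(\|\tilde C-C_\chi\|_\infty=1\big)=1.$$

Conditions (A2)–(A4) hold, for example, when $\mathcal X,Y_1,Y_2$ are independent. Thus the choice $g_{1n}=g_{2n}=h_n$, which is valid in finite dimension, can fail in every infinite-dimensional space.

A particular covariate law can have a smaller critical ratio. We compute it for Brownian motion. Put
$$r_*^2=\max_{z>0}\Big\{\frac{2z-1}{z^2}+\frac1{1+z}\Big\},\qquad r_*=1.2304\ldots$$

**Theorem 3.** *Let $\mathcal X$ be standard Brownian motion in $L_2[0,1]$, let $\chi=0$ and $K(1-)>0$, and assume (A1)–(A4).*

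*(i) If $\liminf g_{jn}/h_n>r_*$ for both $j$, all conclusions of Theorem 1 hold.*

*(ii) If $\limsup g_{jn}/h_n<r_*$ for some $j$, then $P(\|\tilde C-C_\chi\|_\infty=1)\to1$.*

The failure has the same cause in both theorems. Many observations are close to $\chi$, but none of them has another observation within distance $g_{jn}$.

## 3. General weights

Now let $\mathcal E$ and the weights be as in Section 1. Write $P_*$ and $E_*$ for probability and expectation given all covariates. Put
$$I=\{i:w_i>0\},\qquad k=|I|,\qquad \bar a_{ji}=\max_la_{jil},\qquad \nu=\sum_{j=1}^2\sum_{i\in I}\bar a_{ji}.$$
For kernel weights $\bar a_{ji}=a_{jii}$, so $\nu$ counts the degrees of freedom that the first stage spends near $\chi$.

We measure the bias of the first stage with the metric
$$\rho(F,G)=\sup_{J\text{ interval}}\big|\sqrt{F(J)}-\sqrt{G(J)}\big|,$$
and set $b^2=\sum_{j,i}w_i\,\rho^2(\bar F_{ji},F_{j\mathcal X_i})$, where $\bar F_{ji}=\sum_la_{jil}F_{j\mathcal X_l}$. We need the following smoothness condition.

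**(S)** On $(0,1)^2$, $C_\chi$ is twice continuously differentiable, each $C_{\mathcal X_i}$ with $i\in I$ is differentiable, and
$$|C_\chi^{(j,l)}(u)|\le\frac{L}{\sqrt{q(u_j)q(u_l)}},\qquad |C^{(j)}_{\mathcal X_i}(u)-C_\chi^{(j)}(u)|\le\frac{\lambda}{\sqrt{q(u_j)}}.$$

The first bound is condition (G2) of [15]. The number $\lambda$ may depend on the covariates.

**Theorem 4.** *Let $k\ge3$ and $\max_iw_i\le W/k$. Put $\varepsilon=b^2+(1+\nu)(\log k)/k$.*

*(i) Under (S), for each $\alpha>0$ there is $c=c(\alpha,W,L)$ such that*
$$P_*\Big(\|\tilde C-C^\circ\|_\infty>c\big\{\varepsilon+\lambda\sqrt\varepsilon+(\varepsilon/k)^{1/3}\big\}\Big)\le\alpha.$$

*(ii) Suppose that, within each of the vectors $(w_i)_i$ and $(a_{jil})_l$, the positive entries differ by a factor of at most $W$. There is $c=c(W)>0$ such that $c\nu\ge1+kb^2$ implies*
$$P_*\big(\|\tilde C-C^\circ\|_\infty\ge c\nu/k\big)\ge1/32.$$

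The next statement is immediate.

**Corollary 1.** *Let $W$ and $L$ be fixed. Assume $\max_i w_i\le W/k$, (S), $k\to\infty$ in probability, $b=o_P(k^{-1/4})$ and $\lambda=O_P(k^{-1/4})$. Then $\sqrt k\,\|\tilde C-C^\circ\|_\infty=o_P(1)$ holds if $\nu\log k=o_P(\sqrt k)$. For weights as in Theorem 4(ii), it holds only if $\nu=o_P(\sqrt k)$.*

**Remark 2.** Suppose that $\rho(F_{jx},F_{jx'})\le c\,d(x,x')^\alpha$, where $d$ is the metric of $\mathcal E$. Since $\rho^2$ is convex, $b=O(g^\alpha)$ when the first stage uses only points within distance $g$. Under (A1), $\alpha>\beta/2$ therefore gives $b=o_P(k^{-1/4})$. So under the smoothness assumptions of Corollary 1, the margins need little more than half the exponent in (A3).

**Remark 3.** Take uniform weights on the $k$ nearest neighbours of $\chi$ and on the $m\le k$ nearest neighbours of each $\mathcal X_i$. Then $\nu=2k/m$, and the first stage uses only points within twice the distance from $\chi$ to its $k$th neighbour. Under the assumptions of Corollary 1, $m/(\sqrt k\log k)\to\infty$ is sufficient for oracle equivalence and $m/\sqrt k\to\infty$ is necessary, whatever the geometry of $\mathcal E$.

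## 4. Further discussion

For curves compared in $L_2$, Theorem 1 gives a simple rule: take the marginal bandwidths to be a fixed multiple of the main one, with a factor larger than $\sqrt2$. Nearest neighbour weights adjust the ratio by themselves.

We have not decided the cases in which the ratio tends exactly to $\kappa(\mathcal E)$ or to $r_*$. A factor $\log k$ separates the two conditions in Corollary 1. The proofs use nonnegative weights, so they do not cover local linear smoothing.

## Appendix A: Comparison of the assumptions

We check that the assumptions of Theorem 4 of [9] imply ours. We read the expansions in $(\tilde F3)$ as uniform over centres near $\chi$, with the conventions $F^{-1}(0)=-\infty$ and $F^{-1}(1)=\infty$. Our normalisation of the support of $K$ only rescales all three bandwidths.

Conditions $(\tilde F1)$ and $(\tilde F2)$ give the limits in (A1); see Ferraty et al. (2007) [8]. Conditions $(\tilde F4)$ and $(\tilde F5)$ give the rest of (A1), and (3).

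Condition $(\tilde F3)$ contains (A2). It also gives
$$F^{[s]}_{jx}(y)-F_{jx}(y)=s^\beta\theta_j(x,F_{jx}(y))+o(s^\beta),$$
with $\theta_j$ continuous and $\theta_j(x,0)=\theta_j(x,1)=0$. On flat parts of $F_{jx}$ this follows from the monotonicity of $F^{[s]}_{jx}$. As $x\to\chi$, the function $\theta_j(x,\cdot)$ tends uniformly to the uniformly continuous $\theta_j(\chi,\cdot)$. This yields (A3).

Condition $(\tilde R2)$ of [9] gives (A4) directly. Even the weaker (R2), which is the first part of (A4), suffices, by the argument in Nelson's proof of Liouville's theorem. Put $f(x)=\sqrt{k_n}\{C_x(u+ze_j)-C_x(u)\}$, so that $|f|\le A$, and fix $D>1$. By $(\tilde F3)$, $f(x)$ differs by $o(1)$ from the mean of $f(\mathcal X)$ over the ball $B(x,Dh_n)$. For $\|x-\chi\|\le h_n$ this ball lies between the balls $B(\chi,(D\mp1)h_n)$. Their probability ratio tends to $\tau_{\chi,0}((D-1)/(D+1))$, where $\tau_{\chi,0}(s)=\lim_{h\to0}\varphi_\chi(sh)/\varphi_\chi(h)$.

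By $(\tilde F1)$, $\tau_{\chi,0}$ is a uniform limit of left-continuous functions, so $\tau_{\chi,0}(1-)=1$. Letting $D\to\infty$ gives $f(x)-f(\chi)\to0$ uniformly, and hence (2). The identity $\tau_{\chi,0}(1-)=1$ is also why $(\tilde F1)$ excludes exponentially small ball probabilities.

## Appendix B: Distance to the oracle estimator

The letter $c$ denotes constants that may change from line to line. Inequalities between vectors are coordinatewise.

### Two maximal inequalities

Both lemmas use standard symmetrisation and Bernstein arguments.

**Lemma 1.** *Let $Y_l$ be independent with continuous distribution functions $F_l$, and let $a_l\ge0$. Put $\hat F=\sum a_l\delta_{Y_l}$, $\bar F=\sum a_lF_l$ and $\bar a=\max a_l$.*

*(i) For every interval $J_0$, with the supremum taken over intervals,*
$$E\sup_{J\subset J_0}|\hat F(J)-\bar F(J)|^2\le64\sum_la_l^2F_l(J_0).$$

*(ii) If $\sum a_l=1$, then $E\rho^2(\hat F,\bar F)\le c(\bar a\log k+1/k)$ for every $k\ge3$.*

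*Proof.* (i) Symmetrise and order the observations in $J_0$. A sum over an interval is a difference of two partial sums, to which Doob's $L_2$ inequality applies. Each of these three steps costs a factor 4.

(ii) Cut the line into $m=\lceil1/\bar a\rceil$ intervals of equal $\bar F$-mass. For a union $J$ of consecutive cells, Bernstein's inequality gives
$$|\hat F(J)-\bar F(J)|\le\sqrt{2\bar a\bar F(J)t}+\bar at$$
with probability at least $1-2e^{-t}$. We use
$$(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}.\tag{B1}$$
It shows that the square roots then differ by at most $3\sqrt{\bar at}$. There are at most $m^2$ such unions. Every interval lies between two of them (the smaller possibly empty) whose $\bar F$-masses differ by at most $2\bar a$. A union bound and integration give $E\rho^2\le c\bar a\log(e/\bar a)$. Finally, $\bar a\log(1/\bar a)\le\bar a\log k+1/k$. ∎

**Lemma 2.** *Let $Z_i$ be independent, $0\le w_i\le\bar w$, and let $f_{i\theta}=f_{i\theta}(Z_i)$ take values in $\{-1,0,1\}$. Suppose that, for every sample, the vector $(f_{i\theta})_i$ takes at most $M$ values as $\theta$ varies. Put $v=\sup_\theta\sum w_iE|f_{i\theta}|$ and $\tau=\bar w\log(2M)$. Then*
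$$E\sup_\theta\Big|\sum_iw_i(f_{i\theta}-Ef_{i\theta})\Big|\le c(\sqrt{v\tau}+\tau).$$

*Proof.* Let $V=E\sup_\theta\sum w_i|f_{i\theta}|$. Symmetrisation and the maximal inequality for $M$ sub-Gaussian variables bound the left side by $2\sqrt{2\tau V}$. The same bound for $|f_{i\theta}|$ gives $V\le v+2\sqrt{2\tau V}$, so $V\le2v+8\tau$. ∎

### The basic bound

We use the notation of Section 3, with $k\ge3$ and $\max w_i\le W/k$. Write $Z=O_*(z)$ if, for every $\alpha>0$, we have $P_*(|Z|>cz)\le\alpha$ with $c$ depending only on $\alpha$ and $W$. Define
$$\Psi_{ji}(y)=a_{jii}+\sum_{l\ne i}a_{jil}\mathbb I\{Y_{jl}\le y\},\qquad L_{ji}(s)=\{y:\Psi_{ji}(y)\le s\},\qquad T_{ji}(s)=F_{j\mathcal X_i}(L_{ji}(s)).$$
Thus $\tilde U_{ji}=\Psi_{ji}(Y_{ji})$. Put $T_i(u)=(T_{1i}(u_1),T_{2i}(u_2))$, $\bar T=\sum w_iT_i$ and
$$R(u)=\sum_iw_i\big[C_{\mathcal X_i}(T_i(u))-C_{\mathcal X_i}(\bar T(u))\big].$$
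Finally, let $\rho_{ji}=\rho(\hat F_{ji},F_{j\mathcal X_i})$, $\ell=(\log k)/k$ and
$$\varepsilon_0=\sum_{j,i}w_iE_*\rho_{ji}^2+(1+\nu)\ell,\qquad \varepsilon_1=\varepsilon_0+(\varepsilon_0/k)^{1/3}.$$

**Proposition 1.** *With no smoothness assumption on the copulas, $\|\tilde C-C^\circ\|_\infty\le\|R\|_\infty+O_*(\varepsilon_1)$.*

*Proof.* We may assume $\varepsilon_0\le1$. Put
$$\gamma_{ji}=\rho_{ji}^2+\bar a_{ji},\qquad \bar\gamma=\sum_{j,i}w_i\gamma_{ji},\qquad \sigma^2=\sum_{j,i}w_i\bar a_{ji}.$$
Then $E_*\bar\gamma\le c\varepsilon_0$ and $\sigma^2\log k\le W\varepsilon_0$.

**Step 1 – The functions $T_{ji}$.** We drop the indices. Almost surely $\hat F$ has jumps of size at most $\bar a$, and $\hat F\le\Psi\le\hat F+\bar a$. With $[s]$ the projection of $s\in\mathbb R$ onto $[0,1]$, it follows that
$$[s]-2\bar a\le\hat F(L(s))\le[s].\tag{B2}$$
Apply $F(J)\le2\hat F(J)+2\rho^2$ to $J=L(s')\setminus L(s)$. This gives
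$$0\le T(s')-T(s)\le2(s'-s)+4\gamma,\qquad s\le s'.\tag{B3}$$
For $s\in[0,1]$, (B2) also gives $|\sqrt{T(s)}-\sqrt s|\le\rho+\sqrt{2\bar a}\le\sqrt{3\gamma}$. The same holds for $1-T(s)$ and $1-s$. Hence
$$|T(s)-s|\le4\sqrt{\gamma q(s)}+3\gamma.\tag{B4}$$

**Step 2 – Dyadic decoupling.** Give each index an independent infinite sequence of fair bits, and include this randomness in $P_*$. Write $l\sim_ti$ if the first $t$ bits of $l$ and $i$ agree. Obtain $\Psi^t_{ji}$ from $\Psi_{ji}$ by replacing $\mathbb I\{Y_{jl}\le y\}$ with $F_{j\mathcal X_l}(y)$ for every $l\sim_ti$, $l\ne i$. Define $T^t_{ji}$ accordingly, and let $\eta^t_{ji}=\|\Psi^t_{ji}-\Psi_{ji}\|_\infty$.

Since $l\sim_t i$ has probability $2^{-t}$, Lemma 1(i) gives $E_*(\eta^t_{ji})^2\le c2^{-t}\bar a_{ji}$. Together with (B3), this yields
$$E_*\sum_{j,i}w_i\eta_{ji}^t\le c\sigma2^{-t/2},\qquad\|T^t_{ji}-T_{ji}\|_\infty\le2\eta^t_{ji}+4\gamma_{ji}.\tag{B5}$$

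Consider the processes
$$S^t(u)=\sum_iw_i\big[\mathbb I\{\Psi^t_{1i}(Y_{1i})\le u_1,\Psi^t_{2i}(Y_{2i})\le u_2\}-C_{\mathcal X_i}(T_i^t(u))\big],$$
$$S(u)=\tilde G(u)-\sum_iw_iC_{\mathcal X_i}(T_i(u)),\qquad S^\circ(u)=G^\circ(u)-\sum_iw_iC_{\mathcal X_i}(u).$$

Split $S^{t+1}-S^t$ over the $2^{t+1}$ classes $B$ of $\sim_{t+1}$. Given the bits and the responses outside $B$, the functions $\Psi^t_{ji}$ and $\Psi^{t+1}_{ji}$, $i\in B$, are fixed. The terms with $i\in B$ are then independent and centred. Lemma 2 applies with $M=(2k+1)^2$ and
$$v\le v_B:=\sum_{i\in B}w_i\sum_j\|T_{ji}^{t+1}-T^t_{ji}\|_\infty.$$
By (B5), $E_*\sum_Bv_B\le c(\sigma2^{-t/2}+\varepsilon_0)$. The Cauchy–Schwarz inequality gives
$$E_*\|S^{t+1}-S^t\|_\infty\le c\Big\{\sqrt{2^t\ell(\sigma2^{-t/2}+\varepsilon_0)}+2^t\ell\Big\}.$$
Summing these geometrically increasing bounds, we obtain
$$E_*\|S^t-S^0\|_\infty\le c(2^t\ell+\sigma2^{-t/2}+\varepsilon_0).\tag{B6}$$

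The functions $T^0_{ji}$ are fixed given the covariates. Taking expectations in (B4) and (B5) shows that $\sum_{j,i} w_i\sup_{s\in[0,1]}|T^0_{ji}(s)-s|\le c\sqrt{\varepsilon_0}$. Lemma 2 therefore gives
$$E_*\|S^0-S^\circ\|_\infty\le c(\ell^{1/2}\varepsilon_0^{1/4}+\ell)\le c\varepsilon_1,\tag{B7}$$
where the last inequality uses $\varepsilon_0\ge1/k$.

**Step 3 – The difference $S-S^t$.** Fix $j$ and $t$ and omit them from the notation. Let $p=\lceil\log k\rceil$, fix $s\in[0,1]$, and put
$$\pi_i=\eta_i+\rho_i^2+p\bar a_i+1/k,\qquad\Pi=\sum_i w_i\pi_i,$$
$$\zeta_i=\mathbb I\{|\tilde U_i-s|\le\eta_i+1/k\},\qquad Q(s)=\sum_i w_i\zeta_i.$$

Take a set $A\subset I$ of $p$ indices. Replace their responses by conditionally independent copies, and mark the recomputed quantities with a prime. This changes $\Psi_i$ and $\eta_i$ by at most $p\bar a_i$, and $\rho_i$ by at most $\sqrt{p\bar a_i}$. Therefore $\Pi'\le4\Pi$, and $\zeta_i=1$ implies $|\Psi_i'(Y_i)-s|\le2\pi_i'$.

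Given the bits and the modified sample, these last events are independent for $i\in A$. By (B3) their probabilities are at most $12\pi'_i$. The modified and original samples have the same law, so
$$E_*\Big[\Pi^{-p}\prod_{i\in A}\zeta_i\Big]\le48^p\,E_*\Big[\Pi^{-p}\prod_{i\in A}\pi_i\Big].$$
Multiply by $\prod_{i\in A}w_i$ and sum over ordered $p$-tuples of distinct indices. The sum of the products $\prod w_i\zeta_i$ is at least $(Q(s)-pW/k)_+^p$, and that of $\prod w_i\pi_i$ is at most $\Pi^p$. Thus
$$E_*\big[(Q(s)-pW/k)_+^p/\Pi^p\big]\le48^p.$$

Now take the maximum over $s\in\{0,1/k,\dots,1\}$. The factor $(k+1)^{1/p}$ is bounded and $\Pi=O_*(\sigma2^{-t/2}+\varepsilon_0)$. Hence
$$\sup_{s\in[0,1]}\sum_iw_i\,\mathbb I\{|\tilde U_{ji}-s|\le\eta^t_{ji}\}=O_*(\sigma2^{-t/2}+\varepsilon_0).\tag{B8}$$
By (B5) and (B8), $\|S-S^t\|_\infty$ is of the same order.

Choose the smallest $t\ge0$ with $2^t\ge(\sigma/\ell)^{2/3}$. Since $(\sigma^2\ell)^{1/3}\le c(\varepsilon_0/k)^{1/3}$, the bounds (B6)–(B8) give
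$$\|S-S^\circ\|_\infty=O_*(\varepsilon_1).$$
By (B8), the largest jump of $\tilde G_j$ is also $O_*(\varepsilon_1)$.

**Step 4 – Inversion of the margins.** By (B4), $\sup_u|\bar T(u)-u|=O_*(\sqrt{\varepsilon_0})$. Lemma 2, with $M=(k+1)^4$, bounds the expected oscillation of $S^\circ$ over distances below $\delta$ by $c(\sqrt{\ell\delta}+\ell)$. Thus $S^\circ(\bar T(u))-S^\circ(u)=O_*(\varepsilon_1)$ uniformly, and so, uniformly in $u$,
$$\tilde G(u)=G^\circ(\bar T(u))+R(u)+O_*(\varepsilon_1).\tag{B9}$$

Since $T_{ji}(1)=1$, we have $R(u_1,1)=R(1,u_2)=0$. For $v\in(0,1]^2$ put $u_j=\tilde G_j^{-1}(v_j)$. By (B9) and the bound on the jumps, $G_j^\circ(\bar T_j(u_j))=v_j+O_*(\varepsilon_1)$ uniformly in $v$. Also $|G_j^\circ((G^\circ_j)^{-1}(v_j))-v_j|\le W/k$. The claim now follows from (B9) and
$$|G^\circ(s)-G^\circ(s')|\le\sum_j|G_j^\circ(s_j)-G_j^\circ(s'_j)|.$$
If some $v_j=0$, both estimators vanish. ∎

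## Appendix C: Proofs of the theorems

### C.1. Proof of Theorem 1

**Step 1 – A bound for $\nu$.** Choose $r>\kappa(\mathcal E)$ and $s_0<1$ such that $rh_n\le s_0g_{jn}$ for both $j$ and large $n$. Join distinct $i,l\in I$ by an edge if $\|\mathcal X_i-\mathcal X_l\|<rh_n$. Independent sets in this graph have at most $N(r)$ vertices.

In a random ordering, the vertices that precede all their neighbours form an independent set of expected size $\sum_i(1+\deg i)^{-1}$. This is the Caro–Wei argument; see [1]. Therefore
$$\nu\le\frac{2K(0)}{K(s_0)}\sum_{i\in I}\frac1{1+\deg i}\le\frac{2K(0)N(r)}{K(s_0)}.$$
Covering bounds of this kind are classical in $\mathbb R^d$; see Devroye and Wagner (1980) [6]. The rest of the proof uses (3) only through
$$E\nu=O(1).\tag{C1}$$

**Step 2 – The marginal errors.** Put $K_i=K(\|\mathcal X_i-\chi\|/h_n)$. By (A1) and Chebyshev's inequality, $k/k_n\to1$ and $\sum K_i/k_n\to M_1$ in probability. So Proposition 1 applies with a fixed $W$, with probability tending to one.

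Let $\mathcal G_i$ be generated by $\mathcal X_i$ and the distances $\|\mathcal X_l-\mathcal X_i\|$, $l\le n$. Given $\mathcal G_i$, the weights $a_{jil}$ and the event $\{i\in I\}$ are fixed. The $Y_{jl}$ are then independent with continuous laws. Put $\check F_{ji}=E[\hat F_{ji}\mid\mathcal G_i]$. For $i\in I$, (A1) and (A3) give
$$|\check F_{ji}(J)-F_{j\mathcal X_i}(J)|\le ck_n^{-1/2}\,\omega\big(F_{j\mathcal X_i}(J)+g_{jn}+h_n\big).\tag{C2}$$

Apply (B1) separately to intervals of $F_{j\mathcal X_i}$-mass at most $\delta$ and above $\delta$. For large $n$,
$$\rho^2(\check F_{ji},F_{j\mathcal X_i})\le ck_n^{-1/2}\omega(2\delta)+c/(k_n\delta).$$
As $\delta$ is arbitrary, Lemma 1(ii) given $\mathcal G_i$ and (C1) yield $E\sum_{i\in I}\rho^2_{ji}=o(\sqrt{k_n})$. Hence $\varepsilon_0$ and $\varepsilon_1$ are $o_P(k_n^{-1/2})$.

Let $\Delta_{ji}=\sup_{s\in[0,1]}|T_{ji}(s)-s|$. For $\delta<1/4$, let $\Delta_{ji}(\delta)$ be the same supremum restricted to $q(s)\le\delta$. By (B2),
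$$|T_{ji}(s)-s|\le2\bar a_{ji}+|(\hat F_{ji}-F_{j\mathcal X_i})(L_{ji}(s))|.$$
Lemma 1(i), (C1) and (C2) therefore give
$$E\sum_{i\in I}\Delta_{ji}^2=O(1).\tag{C3}$$

Fix a lower and an upper half-line of $F_{j\mathcal X_i}$-mass $3\delta$. For large $n$, their $\check F_{ji}$-masses are at most $4\delta$. If $\Delta_{ji}\le\delta$ and $q(s)\le\delta$, one of them contains $L_{ji}(s)$ or its complement. If $\Delta_{ji}>\delta$, then $\Delta_{ji}(\delta)\le\Delta_{ji}^2/\delta$. Applying Lemma 1(i) and (C2) on the two half-lines, we get for large $n$
$$E\sum_{i\in I}\Delta_{ji}(\delta)\le c\sqrt{k_n}\,\{\sqrt\delta+\omega(4\delta)\}+c/\delta.\tag{C4}$$

**Step 3 – Negligibility of $R$.** Write $R=R_1+R_2$, where, omitting arguments,
$$R_1=\sum_i w_i[C_{\mathcal X_i}(T_{1i},T_{2i})-C_{\mathcal X_i}(\bar T_1,T_{2i})],\qquad R_2=\sum_i w_i[C_{\mathcal X_i}(\bar T_1,T_{2i})-C_{\mathcal X_i}(\bar T_1,\bar T_2)].$$
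If $q(u_1)\le\delta$, the Lipschitz property of copulas gives $|R_1(u)|\le2\sum w_i\Delta_{1i}(\delta)$.

If $q(u_1)>\delta$, subtract $C_\chi^{(1)}(u)(T_{1i}-\bar T_1)$ from the $i$th bracket. The weighted sum of the subtracted terms is zero. Put
$$z_i=\sum_j\Big(\Delta_{ji}+\sum_lw_l\Delta_{jl}\Big).$$
When $z_i\le Ak_n^{-1/2}$, the modified bracket is uniformly $o(k_n^{-1/2})$, by (2) and the uniform continuity of $C_\chi^{(1)}$ on $\{q(u_1)\ge\delta/2\}$. Otherwise its absolute value is at most $z_i\le\sqrt{k_n}z_i^2/A$. Hence
$$\sqrt{k_n}\,\|R_1\|_\infty\le2\sqrt{k_n}\sum_iw_i\Delta_{1i}(\delta)+\frac{k_n}{A}\sum_iw_iz_i^2+o(1).$$
Let $n\to\infty$, and then $A\to\infty$ and $\delta\to0$. By (C3) and (C4) the left side is $o_P(1)$. The same argument applies to $R_2$, so Proposition 1 gives the first claim.

**Step 4 – The oracle process.** With $U_i=(U_{1i},U_{2i})$, put
$$Z_{ni}(u)=k_n^{-1/2}K_i\,[\mathbb I\{U_i\le u\}-C_\chi(u)].$$
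These independent processes are bounded by $ck_n^{-1/2}$. Each $U_{ji}$ is uniform given $\mathcal X_i$. So, over any square of side $\delta$,
$$\sum_iE\sup_{u,v}|Z_{ni}(u)-Z_{ni}(v)|^2\le c\delta.$$
The $L_2$ bracketing numbers at level $\epsilon$ are thus $O(\epsilon^{-4})$, and the bracketing central limit theorem for triangular arrays [17, Theorem 2.11.9] applies. Computing means and covariances from (A1) and (A2), we obtain
$$\sqrt{k_n}(G^\circ-C_\chi)\rightsquigarrow(\sqrt{M_2}\,\mathbb B+H\widetilde M_\beta\vartheta_C)/M_1.$$

We now use Theorem 2.4 of Bücher and Volgushev (2013) [3]. Consider the map $G\mapsto G(G_1^{-1},G_2^{-1})$ on distribution functions on $[0,1]^2$ whose margins vanish at zero. Under the first part of (A4), it is Hadamard differentiable at $C_\chi$, tangentially to the continuous $f$ that vanish at $(1,1)$ and wherever a coordinate is zero. Its derivative is
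$$f(u)-C_\chi^{(1)}(u)f(u_1,1)-C_\chi^{(2)}(u)f(1,u_2).$$
Since $\vartheta_C$ vanishes on the boundary of the square, the delta method gives both the representation and the limit. If the bounded sequence $\sqrt{k_n}h_n^\beta$ does not converge, the representation follows by passing to subsequences. ∎

### C.2. Proof of Theorem 2

Convexity of $t\mapsto\|tx-y\|$ gives
$$\|x-y\|\ge\|y\|\quad\Longrightarrow\quad\|tx-y\|\ge\|x-y\|\ \text{ for all }t\ge1.\tag{C5}$$
We may assume $r\ge1$. Choose $r'\in(r,\kappa(\mathcal E))$ and $\theta\in(r/r',1)$, so that $\theta>1/2$. The unit ball contains arbitrarily large finite sets with mutual distances at least $r'$. Applying (C5) twice shows that normalising their elements preserves this property.

Let $Z$ have distribution function $e^{1-1/z}$ on $(0,1]$. For large $n$, define $h_n$ by $ne^{1-1/h_n}=(\log n)^{2\beta}$, so that $h_n\sim1/\log n$. Choose a subsequence $n_m$ along which the intervals $[h_{n_m}/2,3h_{n_m}]$ are disjoint.

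Given that $Z$ lies in the $m$th interval, let $V$ be uniform on a set of $n_m^3$ unit vectors at mutual distance at least $r'$. Otherwise let $V$ be a fixed unit vector. Put $\mathcal X=\chi+ZV$. Then $k_n=(\log n)^{2\beta}$, and (A1) holds with $M_1=\widetilde M_\beta=K(1-)$ and $M_2=K(1-)^2$.

Take $n=n_m$. With probability tending to one, the following three events occur.

- The set $I$ is nonempty.
- Every $Z_l$ exceeds $\theta h_n$, because $n\varphi_\chi(\theta h_n)=k_ne^{-(1/\theta-1)/h_n}\to0$.
- The observations with $Z_l\in[h_n/2,3h_n]$ have distinct directions, because a coincidence has probability at most $1/n$.

Let $i\in I$ and $l\ne i$. If $Z_l>3h_n$, then $\|\mathcal X_i-\mathcal X_l\|>2h_n>rh_n$. Otherwise (C5) gives
$$\|\mathcal X_i-\mathcal X_l\|\ge r'\min(Z_i,Z_l)>rh_n.$$
So $a_{jii}=1$ and $\tilde U_{ji}=1$ for all $i\in I$. Then $\tilde C(s,1)=1$ for every $s\in(0,1]$, whereas $C_\chi(s,1)=s$. ∎

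### C.3. Proof of Theorem 3

The Karhunen–Loève coordinates of $\mathcal X$ are independent $N(0,\lambda_m)$, with $\lambda_m=\pi^{-2}(m-\frac12)^{-2}$. We use the classical facts
$$\prod_m(1+a^2\lambda_m)=\cosh a,\qquad\log\varphi_0(h)\sim-\frac1{8h^2}\quad(h\to0);$$
see Li and Shao (2001) [13]. Put $a=1/(2h_n^2)$. By (A1), $k_n=e^{o(a)}$ and $n=e^{a/4+o(a)}$.

**Step 1 – Typical points near the origin.** For $x\in L_2[0,1]$ with coordinates $x_m$, put $D_x=\|\mathcal X-x\|^2/h_n^2$. For $t>0$, Gaussian integration gives
$$\Lambda_n(x,t):=-\frac4a\log Ee^{-atD_x/4}=\frac2a\log\cosh(a\sqrt t)+\frac2a\sum_m\frac{ta^2x_m^2}{1+ta^2\lambda_m}.$$

Let $P_a$ be the law of $\mathcal X$ tilted by $e^{-a^2\|x\|^2/2}$. Under $P_a$ the $x_m$ are independent $N(0,\lambda_m/(1+a^2\lambda_m))$. The last sum is then a weighted sum of independent squared standard normal variables, with weights
$$p_m=\frac{ta^2\lambda_m}{(1+a^2\lambda_m)(1+ta^2\lambda_m)}\le1.$$
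By convergence of Riemann sums,
$$\frac2a\sum_mp_m\to\frac2\pi\int_0^\infty\frac{ts^2\,ds}{(s^2+1)(s^2+t)}=\frac t{1+\sqrt t}.$$
Put $\Lambda(t)=2\sqrt t+t/(1+\sqrt t)$. For fixed $t,\delta>0$, Bernstein's inequality shows that $|\Lambda_n(x,t)-\Lambda(t)|>\delta$ has $P_a$-probability at most $e^{-ca}$ for large $n$.

The law of $\mathcal X$ given $\|\mathcal X\|\le h_n$ has $P_a$-density at most
$$e^{a/4}(\cosh a)^{-1/2}/\varphi_0(h_n)=e^{o(a)}.$$
Since $k_n=e^{o(a)}$, a diagonal argument gives Borel sets $A_n$ with
$$E\,\#\{i\in I:\mathcal X_i\notin A_n\}\to0,\qquad\sup_{x\in A_n}|\Lambda_n(x,t)-\Lambda(t)|\to0.$$
The second limit holds first for rational $t>0$, and then for all $t>0$ by monotonicity.

**Step 2 – Small balls around typical points.** The derivative $\Lambda'$ decreases continuously from $\infty$ to $0$. We claim that, for each $r>0$ and uniformly in $x\in A_n$,
$$-\frac4a\log\varphi_x(rh_n)\to\Gamma(r):=\max_{t>0}\{\Lambda(t)-r^2t\}.\tag{C6}$$
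This is the Gärtner–Ellis argument. Markov's inequality shows that the lower limit is at least $\Gamma(r)$.

For the converse, take $t$ with $\Lambda'(t)<r^2$ and tilt the law of $\mathcal X$ by $e^{-atD_x/4}$. Markov's inequality and the convergence of $\Lambda_n$ near $t$ show that $D_x\to\Lambda'(t)$ in tilted probability, uniformly on $A_n$. Undoing the tilt bounds the upper limit by $\Lambda(t)-t\Lambda'(t)$. Letting $\Lambda'(t)\uparrow r^2$ proves (C6).

**Step 3 – Conclusion.** We have $r_*^2=\max_t(\Lambda(t)-1)/t$. So $\Gamma(r)<1$ for $r>r_*$, and $\Gamma(r)>1$ for $r<r_*$.

For (i), choose $r>r_*$ and $s_0<1$ with $rh_n\le s_0g_{jn}$ for large $n$. A binomial variable $B$ with parameters $n-1$ and $p$ satisfies $E(1+B)^{-1}\le1/(np)$. Hence, by (C6),
$$E\nu\le o(1)+\frac{ck_n}{n\inf_{x\in A_n}\varphi_x(rh_n)}\to0.$$
Thus (C1) holds, and Steps 2–4 of the proof of Theorem 1 apply.

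For (ii), choose $r<r_*$ with $g_{jn}<rh_n$ for large $n$. The probability that some $\mathcal X_i$, $i\in I$, has another observation within distance $g_{jn}$ is at most
$$o(1)+k_nn\sup_{x\in A_n}\varphi_x(rh_n)\to0.$$
We conclude as in the proof of Theorem 2. ∎

### C.4. Proof of Theorem 4

(i) By Lemma 1(ii) and the triangle inequality, $\varepsilon_0\le c\varepsilon$. It remains to bound $R$.

Let $u\in(0,1)^2$, $t\in[0,1]^2$ and $\gamma>0$ satisfy $|t_j-u_j|\le4\sqrt{\gamma q(u_j)}+3\gamma$ for both $j$. We claim that, for $i\in I$,
$$|C_{\mathcal X_i}(t)-C_{\mathcal X_i}(u)-\nabla C_\chi(u)^\top(t-u)|\le c(\gamma+\lambda\sqrt\gamma).\tag{C7}$$
If $q(u_j)\le100\gamma$, then $|t_j-u_j|\le43\gamma$, and we may replace $t_j$ by $u_j$ at a cost of $c\gamma$. In each remaining coordinate,
$$|t_j-u_j|\le4.3\sqrt{\gamma q(u_j)}\le q(u_j)/2.$$
Taylor's formula and (S) then bound the remainder for $C_\chi$ by $cL\gamma$. The mean value theorem bounds the increment of $C_{\mathcal X_i}-C_\chi$ by $c\lambda\sqrt\gamma$. This proves (C7).

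By (B4) and Jensen's inequality, (C7) applies to $t=T_i(u)$ with $\gamma=\gamma_{1i}+\gamma_{2i}$, and to $t=\bar T(u)$ with $\gamma=\bar\gamma$. The linear terms cancel in $R$, so
$$|R(u)|\le c(\bar\gamma+\lambda\sqrt{\bar\gamma}).$$
If $u_j\in\{0,1\}$, replacing $T_{ji}(u_j)$ and $\bar T_j(u_j)$ by $u_j$ costs at most $6\bar\gamma$ and makes $R$ vanish. Since $E_*\bar\gamma\le c\varepsilon$, Proposition 1 completes the proof of (i).

(ii) Choose $j$ with $\sum_{i\in I}\bar a_{ji}\ge\nu/2$. For $i\in I$, let $J_i$ be an upper half-line with $\bar F_{ji}(J_i)=\bar a_{ji}/(2W)$. Then
$$\sum_{l:\,a_{jil}>0}F_{j\mathcal X_l}(J_i)\le1/2.$$
Let $M$ count the $i\in I$ with $Y_{ji}\in J_i$. Let $M'$ count those for which, in addition, no $l\ne i$ with $a_{jil}>0$ has $Y_{jl}\in J_i$. Every index counted by $M'$ has $\tilde U_{ji}=1$.

We have $F_{j\mathcal X_i}(J_i)\ge\bar F_{ji}(J_i)/2-\rho^2(\bar F_{ji},F_{j\mathcal X_i})$. If $c$ is small enough, it follows that
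$$\mu:=E_*M\ge\frac{\nu}{8W}-Wkb^2\ge\frac{\nu}{16W}\ge1.$$
Independence gives $E_*M'\ge\mu/2$ and $E_*(M')^2\le E_*M^2\le2\mu^2$. By the Paley–Zygmund inequality, $M'\ge\mu/4$ with conditional probability at least $1/32$.

On that event $\tilde G_j$ has a jump of size at least $\nu/(64W^2k)$. The $j$th margin of $\tilde C$ is then at least that far from the identity in supremum norm. The corresponding margin of $C^\circ$ is within $W/k$ of the identity. Since $\nu\ge1/c$, the claim follows for small $c$. ∎
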